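# On Exact Termination of Active Set Algorithms for Full-Rank Bound-Constrained Least Squares Control Allocation Problems

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Schofield proposed an active set algorithm for bound-constrained least squares and stated that it needs at most $2n-1$ iterations for $n$ variables. In this paper the algorithm is shown to cycle on a problem with $n=4$, and the statement is replaced by two deterministic bounds. Both assume full column rank and exact arithmetic. They involve a trace condition number $\tau$, which is independent of the demand and the actuator limits and is $O(n)$ for bounded condition number. A safeguarded form of the algorithm finds the exact optimum from any feasible start in at most $n+1+16\tau$ iterations. For this algorithm the order $\tau$ is attained throughout the range $n\le\tau\le n^2$. A second algorithm needs at most $n$ least squares iterations, together with $O(\tau\log n)$ single-coordinate moves.**

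## I. INTRODUCTION

A control allocator distributes a demanded control action among redundant actuators. At every sample it solves a problem of the form:

$$\min\ q(u)=\tfrac12\|Au-b\|_2^2\quad\text{subject to}\quad \underline u\le u\le\overline u,\qquad u\in\mathbb R^n \tag{1}$$

Active set methods solve (1) exactly [2], and their use in real time calls for a bound on the number of iterations. Proposition 1 of Schofield [1] states the bound $2n-1$ for a method that saturates infeasible steps, started from the empty working set. Section V shows that this proposition is false.

Linear bounds are known for special Hessians [4], [5]. In general, the related method of Wolfe can take exponentially many steps [6], [7]. For a fixed parametric family, the worst case can be computed offline by partitioning the parameter space [8].

The closest general result known to the author is that of Fujishige, Kitahara and Végh [9, Theorem 4.1]. For the constraints $u\ge0$ and $A\in\mathbb R^{m\times n}$, they show that methods of Lawson–Hanson type [3] need

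$$O\big(n^2m^2\chi^2\|A\|^2\log(n+\chi)\big) \tag{2}$$

least squares solves, where $\chi$ is a circuit imbalance measure. They allow dependent columns, and leave two-sided bounds untreated. Proposition 1 below covers two-sided bounds. For nonsingular $A$, Corollary 1 improves (2) by the factor $n\log(n+\chi)$.

Other kinds of algorithm depend more mildly on conditioning, but have higher degree in $n$. Linear programming was recently shown to be strongly polynomial, and the algorithm of [13] has degree 50. Proximity methods [11], [12] find an exact optimum with $O(n)$ calls to an approximate solver. Let $\kappa$ be the condition number of $A^TA$. For (1), a direct implementation of the proximity approach costs $O(n^3\sqrt\kappa\log(n\kappa))$ operations with accelerated gradients, or $O(n^4\log(n\kappa))$ with a cubic-time interior point method. Proposition 2 gives $O(n^3+n^2\kappa\log n)$, which is smaller than both when $\kappa=o(n^2)$.

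## II. CONTROL ALLOCATION

Throughout, $A$ has full column rank and arithmetic is exact. The bounds satisfy $\underline u_i<\overline u_i$ and may be infinite. Write $Q=A^TA$, $g=\nabla q(u)$ and $\|x\|_Q^2=x^TQx$. Let $u^*$ be the solution of (1), and let $g^*=\nabla q(u^*)$.

Fix any diagonal matrix $D=\operatorname{diag}(d_i)$ with $0\prec D\preceq Q$. The *trace condition number* is:

$$\tau=\sum_{i=1}^n Q_{ii}/d_i\ \ge\ n \tag{3}$$

The choice $D=\lambda_{\min}(Q)I$ gives $\tau\le n\kappa$.

In weighted least squares allocation the cost is:

$$2q(u)=\|W_u(u-u_d)\|_2^2+\gamma\|W_v(Bu-v)\|_2^2 \tag{4}$$

Here $B$ is the control effectiveness matrix, $v$ is the virtual control, and $W_u$ is diagonal and positive definite. The choice $D=W_u^2$ gives:

$$\tau=n+\gamma\|W_vBW_u^{-1}\|_F^2 \tag{5}$$

Conversely, a quadratic with Hessian $D+B^TB$ has the form (4) up to a constant. It suffices to take $u_d$ as its unconstrained minimizer and $v=Bu_d$.

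Rescaling the variables, with $D$ rescaled accordingly, does not change $\tau$. In Section IV the columns of $A$ are therefore taken to have unit length. Then $\tau=\sum_i1/d_i$, and the triangle inequality gives:

$$q(u+t)\le q(u)+g^Tt+\tfrac12\|t\|_1^2 \tag{6}$$

## III. ACTIVE SET ALGORITHMS

### A. The Classical Algorithm

The classical algorithm keeps a feasible point $u$ and a *working set* $\mathcal W$ of variables held at a bound. An *iteration* is one solution of:

$$\min_p\ q(u+p)\quad\text{subject to}\quad p_i=0,\ i\in\mathcal W \tag{7}$$

If $u+p$ is infeasible, the *classical step* is taken. The point moves along $p$ as far as the bounds permit, and a blocking variable joins $\mathcal W$.

Otherwise $u+p$ becomes the iterate. It is *stationary*, meaning that $g_i=0$ for $i\notin\mathcal W$. For $i\in\mathcal W$, put $\nu_i=-g_i$ at a lower bound and $\nu_i=g_i$ at an upper bound, so that $-\nu_i$ is the Lagrange multiplier. If every $\nu_i\le0$, the point is optimal. If not, the variable with the largest $\nu_i$ leaves $\mathcal W$.

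### B. The Saturating Algorithm

In [1], an infeasible point $P=u+p$ is instead replaced by its componentwise saturation $\hat u$. The saturated variables with nonnegative multipliers at $\hat u$ join $\mathcal W$.

At least one variable joins. Indeed, $\hat u-P$ is supported on saturated variables, where $\nabla q(P)$ vanishes. Hence $\nabla q(\hat u)^T(\hat u-P)=\|\hat u-P\|_Q^2>0$, and some saturated variable has a positive multiplier. The cost, however, may increase.

## IV. MODIFICATIONS

Two changes are made to the saturating algorithm. First, a saturated point is accepted only if its cost does not exceed a stored value $c$.

Second, the removal of a constraint is replaced by a *release step*, which minimizes the right side of (6) over feasible moves of the held variables. This is steepest descent in the 1-norm, a known rule for coordinate methods [14]. The alternation of such a first order step with least squares solves follows [9]. Let $w_i=\overline u_i-\underline u_i$.

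**Algorithm 1: Safeguarded saturating algorithm**

Start with a feasible $u$, any set $\mathcal W$ of variables at their bounds, and $c=\infty$. Repeatedly solve (7) and apply one of the following cases.

1. If $u+p$ is infeasible and $q(\hat u)\le c$, set $u=\hat u$ and enlarge $\mathcal W$ as in Section III-B.
2. If $u+p$ is infeasible and $q(\hat u)>c$, take the classical step.
3. If $u+p$ is feasible, move there and compute the $\nu_i$. If all are nonpositive, return $u$. Otherwise perform the release step:
   - Set $\theta=0$ and visit the variables of $\mathcal W$ in order of decreasing $\nu_i$.
   - Move variable $i$ inward by $\delta_i=\min\{w_i,\max\{0,\nu_i-\theta\}\}$, and add $\delta_i$ to $\theta$.
   - If $\delta_i=w_i$, keep $i$ in $\mathcal W$ at its opposite bound. If $0<\delta_i<w_i$, remove $i$ from $\mathcal W$.
   - After the last variable, set $c=q(u)$.

Once a variable $i$ has been removed, $\theta=\nu_i$ and no later variable moves. A release step thus removes at most one variable. Also, $q(u)\le c$ holds at all times.

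### A. Convergence Properties

Let $J$ be the set of finite bounds that are not active at $u^*$. For $j\in J$, let $x_j>0$ be the distance from $u^*$ to that bound, and let $d_j$ be the entry of $D$ for its variable. Define:

$$\Psi(\theta)=\sum_{j\in J}\max\{0,\ \theta x_j-\tfrac12d_jx_j^2\} \tag{8}$$

This function is fixed for the whole run. The following lemma compares it with the progress of one release step.

*Lemma 1:* Suppose that a release step leads from $u$ to $u'$ and ends with the value $\theta$. Then $\theta>0$, and there is a number $E\ge0$ such that:

$$q(u)-q(u')\ge E+\tfrac12\theta^2,\qquad q(u)-q(u^*)\le E+\Psi(\theta) \tag{9}$$

*Proof:* The first variable visited moves, so $\theta=\sum_i\delta_i>0$. The last variable that moves has $\nu_i\ge\theta$. By the ordering, $\delta_i>0$ therefore implies $\nu_i\ge\theta$. The definition of $\delta_i$ shows that $\delta_i<w_i$ implies $\nu_i\le\theta$. Together these give:

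$$(\nu_i-\theta)x\le(\nu_i-\theta)\delta_i\quad\text{for all real }x\in[0,w_i] \tag{10}$$

Put $E=\sum_{i\in\mathcal W}(\nu_i-\theta)\delta_i\ge0$. By (6), the cost decreases by at least $\sum_i\nu_i\delta_i-\theta^2/2=E+\theta^2/2$.

Next let $\Delta=u^*-u$. Stationarity, $Q\succeq D$ and (10) give:

$$
\begin{aligned}
q(u)-q(u^*)&=-g^T\Delta-\tfrac12\|\Delta\|_Q^2
\le\sum_{i\in\mathcal W}\big(\nu_i|\Delta_i|-\tfrac12d_i\Delta_i^2\big)\\
&\le E+\sum_{i\in\mathcal W}\big(\theta|\Delta_i|-\tfrac12d_i\Delta_i^2\big)
\end{aligned}
$$

If $i\in\mathcal W$ and $\Delta_i\ne0$, then $u_i$ is held at some bound $j\in J$, and $|\Delta_i|=x_j$. The last sum is thus at most $\Psi(\theta)$. ■

Each inactive bound will now be charged a number of steps that does not depend on $x_j$. Charging greedy steps to the coordinates of the solution is the idea behind Zhang's analysis of orthogonal matching pursuit [10]. In that setting a selected variable is never lost, and the bound contains a logarithm of the condition number. Here variables may leave and return repeatedly, and the use of (8) avoids the logarithm.

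*Proposition 1:* Let $A$ have full column rank and unit columns. For every $b$, all bounds and every feasible start, Algorithm 1 performs at most

$$4\sum_{j\in J}1/d_j\le8\tau$$

release steps, and returns $u^*$ after at most $n+1+16\tau$ iterations.

*Proof:* For a release step from $u$ to $u'$, put $e=q(u)-q(u^*)$ and:

$$I=\big(e-E-\tfrac12\theta^2,\ e-E\big]$$

By (9), $I$ lies in $(q(u')-q(u^*),\,e]$ and in $(0,\Psi(\theta)]$. All later iterates have cost at most $q(u')$. The intervals of different release steps are therefore disjoint.

If $J$ is empty, then $\Psi=0$ and no release step can occur. Otherwise $\Psi$ is continuous and piecewise linear. It vanishes up to a positive threshold and then increases strictly to infinity. Let $\Theta$ be its inverse on $(0,\infty)$.

On $I$ we have $\Theta\le\theta$, and $I$ has length $\theta^2/2$. Hence $\int_I2\,\Theta(s)^{-2}ds\ge1$. The number $R$ of release steps consequently satisfies:

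$$R\le\int_0^\infty\frac{2\,ds}{\Theta(s)^2}=\int_0^\infty\frac{2\Psi'(\theta)}{\theta^2}\,d\theta=\sum_{j\in J}\int_{d_jx_j/2}^\infty\frac{2x_j}{\theta^2}\,d\theta=\sum_{j\in J}\frac4{d_j}$$

Each variable has at most two bounds, so $R\le8\tau$.

An iteration in case 1 or 2 enlarges $\mathcal W$, while a release step removes at most one variable. There are thus at most $n+R$ such iterations. At most $R+1$ iterations fall in case 3. The algorithm therefore stops within $n+1+2R$ iterations, and it stops only when the optimality conditions hold. ■

The same count applies to the unmodified classical algorithm when the bounds are one-sided.

*Corollary 1:* Let $A$ have full column rank, with columns of any length, and let the constraints be $u\ge0$. Put $\kappa_0=\max_iQ_{ii}/\lambda_{\min}(Q)$, and let $s$ be the number of positive entries of $u^*$. From any feasible start, the classical algorithm makes at most $4\kappa_0s$ removals and at most $n+1+8\kappa_0s$ iterations.

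*Proof:* Multiply $A$ and $b$ by a common factor so that $\max_iQ_{ii}=1$. This does not change the run. Take $D=I/\kappa_0$. It suffices to prove (9) with $E=0$, where $\theta$ is the largest $\nu_i$ and $u'$ is the next stationary iterate. The second inequality follows as in Lemma 1.

Let $i$ be the removed variable and $F$ the set of variables outside $\mathcal W$. The gradient on $F$ is $-ae_i$, where $e_i$ is the unit vector and initially $a=\theta$. Thus $p_i=a(Q_{FF}^{-1})_{ii}\ge a/Q_{ii}\ge a$, so variable $i$ does not block.

A step of length $\alpha$ preserves this form of the gradient, with $a'=(1-\alpha)a$. It lowers the cost by:

$$ap_i(\alpha-\alpha^2/2)\ge\tfrac12(a^2-a'^2)$$

At $u'$ we have $a=0$. Summing over the steps gives a decrease of at least $\theta^2/2$. ■

For nonsingular $A$, Lemma 2.3 of [9] gives $\|x\|_2\le m\chi\|Ax\|_2$ for all $x$. Hence $\kappa_0\le m^2\chi^2\|A\|^2$, and Corollary 1 gives $O(nm^2\chi^2\|A\|^2)$ in place of (2).

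### B. Reducing the Number of Least Squares Iterations to n

Least squares iterations are wasted on variables that later return to a bound. The second algorithm frees a variable only after proving that it is unsaturated at $u^*$. This is the principle of proximity methods [11] and of safe screening [16].

The necessary estimates are obtained from cheap coordinate moves. A small linear penalty keeps irrelevant variables at their bounds, as in $\ell_1$ continuation [15]. The algorithm needs to know $D$.

Each finite bound is either *kept* or *discarded*. A variable with no kept bound is *free*. Free variables are eliminated by least squares, so their gradient components are always zero. Each elimination counts as one least squares iteration. In this subsection $w_i\in(0,\infty]$ denotes the length of the interval defined by the kept bounds.

Put $\sigma_i=1$ if only the lower bound of variable $i$ is kept, $\sigma_i=-1$ if only the upper bound is kept, and $\sigma_i=0$ otherwise. For a *level* $\theta\ge0$, define:

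$$f_\theta(u)=q(u)+2\theta\sigma^Tu,\qquad \tilde g=g+2\theta\sigma$$

A variable that is not free is *unsettled* at level $\theta$ in either of two cases:

- It is at no kept bound, and $|\tilde g_i|>\theta$.
- It is at a kept bound, $-\tilde g_i$ points inward, and $|\tilde g_i|\min\{|\tilde g_i|,w_i\}>\theta^2$.

All other variables are *settled*. For a fixed point, the levels at which a variable is settled form a closed interval, computable in $O(1)$ operations including square roots.

A *move* replaces $u_i$ by $u_i-\tilde g_i$, saturated to the kept bounds.

**Algorithm 2: Active set algorithm with permanent releases**

Keep all finite bounds. Place each variable that has a finite bound at one of them, and eliminate the other variables. Repeat the following *round*.

1. Let $\theta$ be the smallest level at which all variables are settled. If $\theta=0$, return $u$.
2. Discard every bound of each variable $i$ that is farther than $r_i=4\theta\sqrt{\tau/d_i}$ from $u_i$. Eliminate the variables that become free.
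3. At level $\theta/2$, move unsettled variables in any order until none remains.

Initially all variables are settled at every sufficiently large level. After step 3 they are settled at level $\theta/2$. Step 1 is thus well defined, and $\theta$ at least halves from one round to the next.

*Lemma 2:* Algorithm 2 discards no bound that is active at $u^*$. In step 1, the error $\Delta=u^*-u$ satisfies:

$$|\Delta_i|\le r_i,\qquad |g_i-g_i^*|\le4\theta\sqrt\tau \tag{11}$$

*Proof:* Assume inductively that no active bound has been discarded. Then $u^*$ minimizes $q$ subject to the kept bounds, so $g^{*T}\Delta\le0$. It follows that $\|\Delta\|_Q^2=(g^*-g)^T\Delta\le-g^T\Delta$.

Call variable $i$ *narrow* if it has two kept bounds, lies at one of them, and $-g_i$ points inward with $|g_i|>\theta$. Put $s_i=|g_i|w_i$ for narrow variables and $s_i=0$ for the others. Since a narrow variable is settled, it has $w_i<\theta$ and $s_i\le\theta^2$.

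If only the lower bound is kept, being settled implies:

$$g_i\ge-3\theta,\qquad\text{and}\qquad g_i\le-\theta\ \text{ if }u_i>\underline u_i \tag{12}$$

An upper bound is symmetric. A variable with two kept bounds that is not narrow has $-g_i\Delta_i\le\theta|\Delta_i|$. In every case, therefore:

$$-g_i\Delta_i\le3\theta|\Delta_i|+s_i \tag{13}$$

The Cauchy–Schwarz inequality gives $\|\Delta\|_1\le\sqrt\tau\,\|\Delta\|_Q$. Since $n\le\tau$, summing (13) yields:

$$\|\Delta\|_Q^2\le3\theta\sqrt\tau\,\|\Delta\|_Q+\tau\theta^2$$

Hence $\|\Delta\|_Q\le4\theta\sqrt\tau$. Now (11) follows from $d_i\Delta_i^2\le\|\Delta\|_Q^2$ and $|(Q\Delta)_i|\le\|\Delta\|_Q$. By (11), step 2 discards only bounds that are inactive at $u^*$, which completes the induction. ■

*Proposition 2:* Let $A$ have full column rank and unit columns, and let $n\ge2$. For every $b$ and all bounds, Algorithm 2 returns $u^*$ after at most $n$ least squares iterations and $O(\tau\log n)$ moves. Given $Q$, $A^Tb$ and $D$, it uses $O(n^3+n\tau\log n)$ operations.

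*Proof:* Each variable is eliminated at most once. If $\theta=0$, then $u=u^*$ by (11). It remains to count the moves.

*Progress of a move.* The Hessian after elimination is a Schur complement of $Q$, so its diagonal entries are at most one. A move of length $\delta$ therefore lowers $f=f_{\theta/2}$ by at least $|\tilde g_i|\delta/2$.

This decrease exceeds $\theta^2/8$, except possibly when a variable moves from the interior onto a bound. Each such exception can be paired with the preceding move that took the same variable off a bound. It thus suffices to bound the sum, over all rounds, of the decrease of $f$ divided by $\theta^2$.

*Decrease in one round.* Let $u$, $g$, $\Delta$ and $s_i$ refer to step 1, and let $\sigma$ have its value after step 2. Let $u'$ be any iterate in step 3, and put $\Delta'=u^*-u'$. Elimination does not increase $f$, and $g^{*T}\Delta'\le0$ by Lemma 2. Comparing both $u$ and $u'$ with $u^*$ gives $f(u)-f(u')\le\sum_iC_i$, where:

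$$C_i=\big[-(g_i+\theta\sigma_i)\Delta_i-\tfrac12d_i\Delta_i^2\big]+\big[\theta\sigma_i\Delta_i'-\tfrac12d_i\Delta_i'^2\big]$$

If variable $i$ was already free, then $C_i\le0$. For every variable, (13) and maximization over $\Delta_i$ and $\Delta_i'$ give:

$$C_i\le s_i+9\theta^2/d_i \tag{14}$$

This estimate is used in the at most two rounds in which variable $i$ loses a bound.

Now suppose that variable $i$ is not free and loses no bound in the round. If it has two kept bounds, put $\ell_i=w_i$. If it has one, let $\ell_i$ be the distance from $u_i^*$ to that bound. Step 2 and (11) imply $\ell_i\le2r_i$. Moreover:

$$C_i\le s_i+3\theta\ell_i \tag{15}$$

With two kept bounds, (15) follows from (13), $\sigma_i=0$ and $|\Delta_i|\le w_i$.

With only a lower bound, $\Delta_i\le\ell_i$ and $\Delta_i'\le\ell_i$, so the second bracket is at most $\theta\ell_i$. If $\Delta_i\ge0$, the first bracket is at most $2\theta\ell_i$ by (12). If $\Delta_i<0$, then $u_i>\underline u_i$, and (12) makes the first bracket nonpositive. An upper bound is symmetric. This proves (15).

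*Summation over rounds.* First leave out the terms $s_i$. For fixed $i$, the number $\ell_i$ takes at most two values during the run. For each value, (14) and (15) bound the contribution of a round by:

$$\min\{3\ell_i/\theta,\ 9/d_i\}$$

The ratio $\ell_i/\theta$ at least doubles each round and never exceeds $8\sqrt{\tau/d_i}$. Rounds with $\ell_i/\theta\le1/d_i$ contribute at most $6/d_i$ in total. There are $O(1+\log(\tau d_i))$ other rounds.

Variable $i$ thus contributes $O\big((1+\log(\tau d_i))/d_i\big)$, including the rounds in which it loses a bound. The numbers $\pi_i=1/(\tau d_i)$ sum to one, so:

$$\sum_i\frac{\log(\tau d_i)}{d_i}=\tau\sum_i\pi_i\log\frac1{\pi_i}\le\tau\log n$$

Next consider the rounds in which variable $i$ is narrow. They are of two kinds.

- If $|g_i^*|\le8\theta\sqrt\tau$, then (11) gives $s_i/\theta^2\le\min\{1,\,12\sqrt\tau\,w_i/\theta\}$. Since $w_i/\theta<1$, these terms sum to $O(1+\log\tau)$.
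- Otherwise (11) gives $|g_i^*|/2\le|g_i|\le2|g_i^*|$. Then $s_i/\theta^2\le2|g_i^*|w_i/\theta^2\le4$. The middle expression grows geometrically, so these terms sum to $O(1)$.

Since $n\log\tau\le\tau\log n+\tau$, the total number of moves is $O(\tau\log n)$.

*Arithmetic.* By the minimality of $\theta$, every round except the last discards a bound or makes a move. There are thus $O(\tau\log n)$ rounds.

Store the Schur complement and the gradient on the variables that are not free. An elimination is then one step of Gaussian elimination and costs $O(n^2)$. A move costs $O(n)$, including the search for the next unsettled variable. The remaining work of a round is also $O(n)$. The free variables are recovered by one back substitution at the end. ■

### C. Consequences for Real-Time Use

By (5), the number of iterations of Algorithm 1 on the allocation problem (4) is at most:

$$17n+1+16\gamma\|W_vBW_u^{-1}\|_F^2$$

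This number does not involve $v$, $u_d$ or the limits, and it requires no nondegeneracy assumption. It therefore covers rate limits and other time-varying bounds. If $B$ varies, only an upper bound on the weighted norm is needed.

Cold and hot starts have the same guarantee. For a hot start, the previous solution is saturated to the new limits.

## V. EXAMPLES

### A. A Cycle with Four Actuators

Apply the saturating algorithm of [1], with empty initial working set, to:

$$A=\begin{pmatrix}1&0&0&0\\-3&9&-9&0\\6&0&9&0\\0&9&9&9\end{pmatrix},\qquad b=\begin{pmatrix}15\\27\\9\\54\end{pmatrix},\qquad 0\le u_i\le20$$

The point $u+p$ depends only on the working set, so the starting point is irrelevant. In the table, $g$ is evaluated after saturation, and all held variables are at zero.

| $\mathcal W$ | $u+p$ | $g$ | Action |
|---|---|---|---|
| $\emptyset$ | $(15,-1,-9,16)$ | $(702,162,2187,810)$ | add 2 and 3 |
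| $\{2,3\}$ | $(-6/23,0,0,6)$ | $(12,-243,162,0)$ | add 1 |
| $\{1,2,3\}$ | $(0,0,0,6)$ | $(12,-243,162,0)$ | remove 2 |
| $\{1,3\}$ | $(0,3,0,3)$ | $(-69,0,-81,0)$ | remove 3 |
| $\{1\}$ | $(0,4,1,1)$ | $(-15,0,0,0)$ | remove 1 |

After five iterations the working set is empty again, so the algorithm never terminates. No ties occur. The count in [1] does not allow for wrong constraints being added again after a removal.

The matrix $Q-\lambda_{\min}(Q)I$ has rank at most three. The example is therefore of the form (4) with four actuators and three virtual controls, the dimensions of the vehicle application in [1].

### B. A Family Attaining the Bound

*Proposition 3:* For every $m\ge1$ there is a problem (4) with $n=3m+4$ variables, seven virtual controls and $\tau=O(m^2)$ that has the following property. After the columns are scaled to unit length, Algorithm 1 and the algorithm of [1] both take more than $4m(m+1)$ iterations from the empty working set.

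*Proof:* The construction is described before scaling. Take variables $y\in[0,1/m]^m$ and $x\in[0,1]^{2m}$, and unbounded variables $z_1,z_2$. Put $Y=\sum_iy_i$, $X=\sum_j(-1)^jx_j$ and $V=\sum_jx_j$, and define:

$$
\begin{aligned}
2q_0={}&\|y\|_2^2+\|x-16\cdot\mathbf 1\|_2^2+(Y-4X+1)^2+X^2+\frac{V^2}{2m}\\
&+3m(Y-z_1)^2+5000m(X-z_2)^2
\end{aligned}
$$

After minimization over $z$, the derivatives are:

$$\frac{\partial q_0}{\partial y_i}=y_i+Y-4X+1,\qquad \frac{\partial q_0}{\partial x_j}=x_j-16+\frac V{2m}+(-1)^j(17X-4Y-4)$$

At feasible points, the first lies in $[1,3]$ when $X=0$ and in $[-3,-1]$ when $X=1$. The second lies in $[-29,-1]$ whenever $0\le X\le1$.

*The run from the origin.* Suppose that $x$ and $y$ are held at bounds, with $X\in\{0,1\}$. After scaling, variables are ranked by $\nu_i/\sqrt{Q_{ii}}$. The diagonal entries of $Q$ equal $3m+2$ for the $y_i$. For the $x_j$ they are all equal and exceed $29^2(3m+2)$. Any $y_i$ with a negative multiplier is therefore chosen before every $x_j$.

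The chosen variable has $\nu_i<w_iQ_{ii}$, so the release step moves and removes only this variable. Its derivative keeps a strict sign across its interval. The next iteration therefore adds it to $\mathcal W$ at the opposite bound, under either case 1 or case 2. Each such transfer takes two iterations.

Start with $x=0$ and $y=0$. At $(X,Y)=(0,0)$, an $x_j$ with even $j$ is transferred to 1, and then all the $y_i$ are transferred upward. At $(X,Y)=(1,1)$, an $x_j$ with odd $j$ is transferred to 1, and then all the $y_i$ return. This continues until $x=\mathbf 1$, and takes $2m(m+1)$ transfers.

*Reaching the origin.* Write $\xi=(y,x)$. Add a variable $r\ge0$ and an unbounded variable $\zeta$, and put:

$$q=q_0(\xi-\eta r\mathbf 1,z)+\tfrac12(r+M)^2+\tfrac12(\zeta+\eta\mathbf 1^T\xi)^2$$

Here $\eta>0$ is chosen small, and then $M$ is chosen large. If $(\xi^0,z^0)$ is the unconstrained minimizer of $q_0$, then that of $q$ is:

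$$r=-M,\qquad \xi=\xi^0-\eta M\mathbf 1,\qquad z=z^0,\qquad \zeta=-\eta\mathbf 1^T\xi$$

For large $M$, saturation sets $\xi=0$ and $r=0$. At the saturated point, $\partial q/\partial\xi_i=\eta\zeta+O(1)$ tends to infinity with $M$, and $\partial q/\partial r=M+O(1)$. The first iteration thus adds all these lower bounds.

With $r=0$ and $\zeta$ eliminated, $q$ equals $q_0$ up to a constant. The inequalities for the diagonal entries persist for small $\eta$, and the multiplier of $r$ stays positive for large $M$. The run described above follows.

*The value of $\tau$.* The Hessian form of $q$ is $\|\xi\|_2^2+H_\eta$, where $H_\eta$ is a quadratic form in the seven quantities $Y,X,V,z_1,z_2,r,\zeta$. The form $H_0$ is positive definite in them. Write:

$$z_1=(Y-4X)+4X-(Y-z_1),\qquad z_2=X-(X-z_2)$$

The Cauchy–Schwarz inequality then gives $z_1^2+z_2^2+r^2+\zeta^2\le20H_0$. Hence $H_\eta-(z_1^2+z_2^2+r^2+\zeta^2)/21$ is positive definite for small $\eta$.

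Take $d_i=1$ on $\xi$ and $d_i=1/21$ on the other four variables. Then $Q-D$ is positive semidefinite of rank seven, and (3) gives $\tau=O(m^2)$. ■

### C. Discussion

Each additional decoupled, unbounded variable adds one to $\tau$ and leaves the run unchanged. For any $n\ge7$ and $n\le T\le n^2$, Proposition 3 with $m=\max\{1,\lfloor\sqrt T/7\rfloor\}$ thus yields $\tau=O(T)$ and $\Omega(T)$ iterations. In this range Proposition 1 is sharp up to a constant factor. On the same problems Algorithm 2 needs at most $n$ least squares iterations and $O(n^3\log n)$ operations.

Unlike the statement in [1], the present bounds depend on $A$. They grow with $\gamma$ and are not polynomial in the length of the input. The lower bound concerns only the two algorithms named in Proposition 3, and sharpness is not claimed for $\tau$ much larger than $n^2$. Intermediate iterates of Algorithm 2 may violate discarded bounds, and must be saturated if that algorithm is interrupted.

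## VI. CONCLUSIONS

The bound of $2n-1$ iterations for the saturating algorithm fails already with four actuators. For full-rank problems, a safeguarded version terminates exactly within $n+1+16\tau$ iterations, whatever the demand, the limits and the feasible start. This is linear in $n$ for bounded condition number. The number of least squares iterations can be reduced to $n$, at the price of $O(\tau\log n)$ coordinate moves. Linear bounds of this kind for rank-deficient problems remain to be found.

## REFERENCES

[1] B. Schofield, "On active set algorithms for solving bound-constrained least squares control allocation problems," in *Proc. American Control Conference*, Seattle, 2008.

[2] O. Härkegård, "Efficient active set algorithms for solving constrained least squares problems in aircraft control allocation," in *Proc. 41st IEEE Conference on Decision and Control*, 2002.

[3] C. L. Lawson and R. J. Hanson, *Solving Least Squares Problems*. Prentice-Hall, 1974.

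[4] J.-S. Pang and R. Chandrasekaran, "Linear complementarity problems solvable by a polynomially bounded pivoting algorithm," *Mathematical Programming Study*, vol. 25, 1985.

[5] J.-S. Pang and S. Han, "Some strongly polynomially solvable convex quadratic programs with bounded variables," *SIAM Journal on Optimization*, vol. 33, 2023.

[6] J. A. De Loera, J. Haddock, and L. Rademacher, "The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential," *SIAM Journal on Computing*, vol. 49, 2020.

[7] Y. Disser and N. Mosis, "Wolfe's minimum-norm-point method generalizes the simplex method," arXiv:2611.12680, 2026.

[8] D. Arnström and D. Axehill, "A unifying complexity certification framework for active-set methods for convex quadratic programming," *IEEE Transactions on Automatic Control*, vol. 67, 2022.

[9] S. Fujishige, T. Kitahara, and L. A. Végh, "An update-and-stabilize framework for the minimum-norm-point problem," arXiv:2211.02560; extended abstract in *Proc. IPCO*, 2023.

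[10] T. Zhang, "Sparse recovery with orthogonal matching pursuit under RIP," *IEEE Transactions on Information Theory*, vol. 57, 2011.

[11] F. Granot and J. Skorin-Kapov, "Towards a strongly polynomial algorithm for strictly convex quadratic programs: An extension of Tardos' algorithm," *Mathematical Programming*, vol. 46, pp. 225–236, 1990.

[12] B. Cui, H. Li, and X. Miao, "Extending Tardos's theorem to separable convex quadratic programming," arXiv:2610.07465, 2026.

[13] Y. Li, J. Tang, and C. Fang, "Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations," arXiv:2612.15390, 2026. Builds on the first such algorithm, due to OpenAI (2026).

[14] A. V. Ramesh, A. Mishkin, M. Schmidt, Y. Zhou, J. W. Lavington, and J. She, "Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm," arXiv preprint, 2023.

[15] L. Xiao and T. Zhang, "A proximal-gradient homotopy method for the sparse least-squares problem," *SIAM Journal on Optimization*, vol. 23, 2013.

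[16] L. El Ghaoui, V. Viallon, and T. Rabbani, "Safe feature elimination in sparse supervised learning," *Pacific Journal of Optimization*, vol. 8, 2012.
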